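# Tight Bounds of Minimal Dimensions for Wasserstein Embedding-based Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed that vectors of dimension $\Theta(k)$ are necessary and sufficient to retrieve every subset of at most $k$ out of $m$ elements, and proposed studying the same question in Wasserstein spaces. We answer it up to constant factors for weighted point clouds. Elements and queries are probability measures with at most $n$ atoms in $\mathbb{R}^d$, with arbitrary real positions and masses, compared by the $p$-Wasserstein distance. For every fixed rational $p\ge1$, all $n\ge1$ and all $1\le k\le m/2$, the Minimal Embeddable Dimension is

$$\Theta\left(1+\min\left\{\frac kn,\ \frac{k\log(m/k)}{n^2}\right\}\right).$$

Consequently, the least number of real parameters per embedding is $\Theta(\min\{k,\sqrt{k\log(m/k)}\})$. In contrast to the vector case, this number depends on $m$, and it is $o(k)$ exactly when $\log(m/k)=o(k)$. The MaxSim score on $n$ vectors gives no such saving when $m\ge 2kn$. All results concern exact retrieval, with no constraint on margin or numerical precision.

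## 1 Introduction

An embedding-based retrieval system stores a representation of each of its $m$ elements, scores each one against a representation of the query, and returns the best. When representations are single vectors, Wang et al. [2026] call the least dimension that supports all answer sets of size at most $k$ the Minimal Embeddable Dimension (MED). They prove that it is $\Theta(k)$ for the inner product, cosine similarity and Euclidean distance, however large $m$ is.

Their conclusion suggests hyperbolic and Wasserstein spaces as the next cases. The hyperbolic case reduces to the Euclidean one, because balls in the Poincaré model are Euclidean balls. In a Wasserstein embedding [Frogner et al., 2019], each object is a cloud of points and the score is the value of an optimal transport problem. We study the following question.

> If every element and every query is a weighted cloud of $n$ points in $\mathbb{R}^d$, how small can $d$ be while **every** answer set of size at most $k$ is still retrieved exactly?

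Splitting a vector among the $n$ points gives $d=O(1+k/n)$, which saves no parameters. The issue is whether the transport problem can do better.

Table 1: Minimal dimensions for $1\le k\le m/2$, where $L=\log_2(m/k)$. The last column counts real parameters per embedding, minimized over the permitted values of $n$. The Wasserstein row assumes a fixed rational $p\ge1$.

| Scoring function | MED | Fewest parameters | Reference |
|---|---|---|---|
| Linear, cosine, $\ell_2$ | $\Theta(k)$ | $\Theta(k)$ | Wang et al. [2026] |
| MaxSim, $n\le m/(2k)$ vectors | $\Theta(1+k/n)$ | $\Theta(k)$ | Theorem 3.9 |
| $W_p$, $n$ weighted atoms | $\Theta(1+\min\{k/n,\ kL/n^2\})$ | $\Theta(\min\{k,\sqrt{kL}\})$ | Theorem 3.8, Corollary 4.1 |

Weller et al. [2025] and Bangachev et al. [2026] show that the dimension of vector embeddings depends on $m$ once a margin is required. Here the dependence appears without any margin. Jayaram [2026] and Agarwal et al. [2026] separate multi-vector from single-vector embeddings, for approximating Chamfer similarity and for particular relevance matrices, respectively. Our separation holds for the family of all small subsets, and it also separates transport from the usual multi-vector score. Brüning et al. [2023] bound the VC dimension of balls under Hausdorff, Fréchet and time-warping distances. A VC dimension alone cannot determine the MED in our setting, since it carries no dependence on $m$. We know of no earlier bound on the MED for Wasserstein scores.

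**Upper bound.** We make one transport problem perform a dictionary lookup. The query chooses one of $\Theta(n)$ hash functions and stores each bucket of its answer set as a single $O(n)$-bit number. The element's measure encodes a flow network that follows the chosen hash function and decodes the right bucket. Some answers overflow their buckets, but few enough that a moment curve retrieves them at only a constant-factor cost in dimension.

**Lower bound.** We show that a query with $P$ parameters can produce at most $\binom{m}{\le P}2^{O(nP)}$ answer sets, which matches the construction without logarithmic losses.

The proofs use several known ideas. The decoding network is the counting gadget of Disser and Skutella [2015], a simplification of the networks of Zadeh [1973]. The link between sawtooth functions and interpolated squares appears in Yarotsky [2017]. Packing many bits into one parameter is standard in VC lower bounds [Koiran & Sontag, 1997; Bartlett et al., 1998]. Treating overflow separately follows hashing with a stash [Kirsch et al., 2009].

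Section 2 defines the problem and gives two general bounds. Section 3 proves the tight bounds, Section 4 discusses their implications, and Section 5 concludes. Appendix A contains the deferred proofs.

## 2 Minimal Embeddable Dimension for Point Clouds

The universe is $[m]=\{1,\dots,m\}$. Throughout, $1\le k\le m/2$, logarithms are binary, and $L=\log(m/k)\ge1$. We write $\mathcal C_k=\{S\subseteq[m]:1\le|S|\le k\}$ and $\binom{m}{\le P}=\sum_{i\le P}\binom mi$. The latter is at most $(em/P)^P$ for $1\le P\le m$. We consider two scoring functions.

**Wasserstein:** Let $\mu=\sum_i\mu_i\delta_{\boldsymbol x_i}$ and $\nu=\sum_j\nu_j\delta_{\boldsymbol y_j}$ be probability measures with at most $n$ atoms in $\mathbb{R}^d$. The score is $s_{p,n}(\mu,\nu)=-W_p(\mu,\nu)$, where

$$W_p(\mu,\nu)^p=\min_\pi\sum_{i,j}\pi_{ij}\|\boldsymbol x_i-\boldsymbol y_j\|_2^p .$$

The minimum is over *plans*, which are nonnegative matrices with row sums $\mu_i$ and column sums $\nu_j$.

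**MaxSim** [Khattab & Zaharia, 2020]**:** For an element $(\boldsymbol x_1,\dots,\boldsymbol x_n)$ and a query $(\boldsymbol y_1,\dots,\boldsymbol y_n)$, the score is $s_{\max,n}=\sum_j\max_i\langle\boldsymbol x_i,\boldsymbol y_j\rangle$.

### 2.1 $k$-shatter problem

**Definition 2.1** ($k$-shattering and MED, after Wang et al.). Embeddings $\mu_1,\dots,\mu_m$ are *$k$-shattered* by a score $s$ if, for every $S\in\mathcal C_k$, there are a query $\nu_S$ and a threshold $b_S$ with

$$s(\mu_x,\nu_S)>b_S>s(\mu_y,\nu_S)\qquad\text{for all }x\in S,\ y\notin S.$$

$\mathrm{MED}(m,k;s)$ is the least $d\ge1$ for which such embeddings exist.

**Example 2.2** (Moment curve; Alon et al. [1985], Wang et al. [2026]). For $S\subseteq[m]$, let

$$\psi_S(x)=2\prod_{y\in S}(x-y)^2-1 .$$

This polynomial has $2|S|+1$ coefficients. It equals $-1$ on $S$ and is at least $1$ on $[m]\setminus S$. For fixed $x$, the value $\psi_S(x)$ is a linear function of the coefficients.

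### 2.2 General lower bound of MED by sign tests

**Definition 2.3** (Sign test). A *sign test* on $\mathbb{R}^P$ with positive integer widths $K_1,\dots,K_R$ examines its input $\theta$ in $R\ge1$ stages. Stage $r$ records the signs at $\theta$ of at most $K_r$ polynomials of degree at most $K_r$. These polynomials may depend on the signs recorded earlier. The output is a bit determined by all the recorded signs. The *cost* of the test is $H=\sum_r\log(2K_r)$.

Given $m$ tests, call a vector of their outputs *stable* if it is attained throughout some nonempty open subset of $\mathbb{R}^P$.

**Lemma 2.4.** *For $P\ge2$, any $m$ sign tests on $\mathbb{R}^P$ with common widths and cost $H$ have at most $\binom{m}{\le P}2^{12PH}$ stable output vectors.*

The proof is in Appendix A.1. Counting sign patterns stage by stage [Goldberg & Jerrum, 1995; Bartlett et al., 1998] would give a factor of about $(m/P)^P$ for every stage. The lemma pays this factor only once.

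**Proposition 2.5.** *If, in Lemma 2.4, the indicator vector of every $k$-element subset of $[m]$ is stable, then*

$$P\ge\min\left\{\frac{k}{16},\ \frac{kL}{24H}\right\}.$$

*Proof.* Suppose $P=\alpha k$ with $\alpha\le1/16$. Since $L\ge1$,

$$\log\binom m{\le P}\le\alpha\big(1+\log(e/\alpha)\big)kL\le kL/2 .$$

As $\log\binom mk\ge kL$, Lemma 2.4 gives $12PH\ge kL/2$. $\square$

### 2.3 General upper bound of MED by flow networks

We first replace distances by inner products. For probability measures $\mu,\nu$ with finitely many atoms $\boldsymbol\xi_i,\boldsymbol\eta_j$, let $C(\mu,\nu)=\min_\pi\sum\pi_{ij}\langle\boldsymbol\xi_i,\boldsymbol\eta_j\rangle$.

**Lemma 2.6.** *Suppose that measures $\mu_x$ and $\nu_S$ with at most $n$ atoms in $\mathbb{R}^D$ satisfy $C(\mu_x,\nu_S)<C(\mu_y,\nu_S)$ whenever $S\in\mathcal C_k$, $x\in S$ and $y\notin S$. Then $\mathrm{MED}(m,k;s_{p,n})\le D+2$ for every real $p\ge1$.*

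*Proof.* For small $\varepsilon>0$, map element atoms and query atoms to unit vectors by

$$\boldsymbol\xi\mapsto\big(\varepsilon\boldsymbol\xi,\sqrt{1-\varepsilon^2\|\boldsymbol\xi\|^2},0\big),\qquad \boldsymbol\eta\mapsto\big(-\varepsilon\boldsymbol\eta,0,\sqrt{1-\varepsilon^2\|\boldsymbol\eta\|^2}\big).$$

The squared distance between the images is $2+2\varepsilon^2\langle\boldsymbol\xi,\boldsymbol\eta\rangle$. The new measures therefore satisfy

$$W_p^p=2^{p/2}\big(1+\tfrac p2\varepsilon^2C\big)+O(\varepsilon^4).$$

The finitely many strict inequalities are preserved when $\varepsilon$ is small enough. $\square$

**Definition 2.7** (Tables and networks). Fix a node set $V=\{1,\dots,v\}$. A *table* $w$ assigns a vector $\boldsymbol w_j\in\mathbb{R}^D$ to each node. A *network* $G$ consists of supplies $\sigma_j\in\mathbb{R}$ and directed edges $e=(i,j)$ with $i\ne j$. Each edge has a capacity $\kappa_e>0$, a constant $c_e\in\mathbb{R}$ and a vector $\boldsymbol a_e\in\mathbb{R}^D$.

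A *flow* $f$ satisfies $0\le f_e\le\kappa_e$ and has net outflow $\sigma_j$ at each node $j$. We require that a flow exists, and put

$$\Phi(G,w)=\min_f\sum_{e=(i,j)}f_e\big(c_e+\langle\boldsymbol a_e,\boldsymbol w_i-\boldsymbol w_j\rangle\big).$$

**Proposition 2.8.** *Let $G_1,\dots,G_m$ be networks on $V$ with at most $n-v$ edges each, and let $w^S$, $S\in\mathcal C_k$, be tables in $\mathbb{R}^D$. Suppose that $\Phi(G_x,w^S)<\Phi(G_y,w^S)$ whenever $x\in S$ and $y\notin S$. Then $\mathrm{MED}(m,k;s_{p,n})\le D+7$ for every real $p\ge1$.*

*Proof.* Let $\Gamma$ and $A$ be large constants. Represent a table by the atoms $\boldsymbol\eta_l=(1,l,l^2,l^3,l^4,\boldsymbol w_l)$, $l\in V$, each of mass $\Gamma$.

Represent a network by one atom per edge and one per node. The atom of $e=(i,j)$ has mass $\kappa_e$, and its position $\boldsymbol\xi_e\in\mathbb{R}^{D+5}$ is chosen so that, for every table,

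$$\langle\boldsymbol\xi_e,\boldsymbol\eta_l\rangle=A(l-i)^2(l-j)^2+c_e\frac{l-j}{i-j}+\langle\boldsymbol a_e,\boldsymbol w_l\rangle .$$

The atom of node $j$ has mass $\gamma_j=\Gamma-\sigma_j-\sum_{e\text{ into }j}\kappa_e$, which is positive for large $\Gamma$. Its position satisfies

$$\langle\boldsymbol\xi_j,\boldsymbol\eta_l\rangle=A(l-j)^2-\gamma_j^{-1}\sum_{e\text{ into }j}\kappa_e\langle\boldsymbol a_e,\boldsymbol w_l\rangle .$$

The supplies sum to zero, so both measures have total mass $v\Gamma$.

Call the terms containing $A$ the penalty. A plan has zero penalty exactly when each node atom goes to its own node, and each edge atom sends some amount $f_e$ to its tail and $\kappa_e-f_e$ to its head. Node $j$ then receives mass $\Gamma$ exactly when its net outflow is $\sigma_j$. So zero-penalty plans correspond to flows. The node atoms cancel the terms $\kappa_e\langle\boldsymbol a_e,\boldsymbol w_j\rangle$, and the cost of such a plan is the cost of its flow.

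The polytope of plans does not depend on $A$, and the zero-penalty plans form a nonempty face of it. For large $A$, every optimal vertex lies on that face. One value of $A$ serves all of the finitely many pairs $(x,S)$. After dividing all masses by $v\Gamma$, we have $C=\Phi/(v\Gamma)$, and Lemma 2.6 applies. $\square$

## 3 Tight Bounds for MED

### 3.1 Lower bound of $\mathrm{MED}(m,k;s_{p,n})$

By splitting atoms, we may assume that every measure has exactly $n$ atoms of positive mass, not necessarily distinct. A query and a threshold are then described by

$$\theta=(\boldsymbol y_1,\dots,\boldsymbol y_n,\nu_1,\dots,\nu_{n-1},b)\in\mathbb{R}^{n(d+1)},$$

where $\nu_n=1-\sum_{j<n}\nu_j$.

**Lemma 3.1.** *Fix a rational $p\ge1$. For every element $\mu$ there is a sign test that decides whether $W_p(\mu,\nu)^p<b$ whenever all $\nu_j>0$. Its widths depend only on $n$ and $p$, and its cost is $O_p(n)$.*

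*Proof.* Put $c_{ij}=\|\boldsymbol x_i-\boldsymbol y_j\|^p$. We use the following fact, proved in Appendix A.2. There is $C_p\ge2$ such that the sign of an expression $A_0+\sum A_{ij}c_{ij}$, with $\ell\ge1$ terms $c_{ij}$ and coefficients affine in $\theta$, is determined by the signs of at most $C_p^\ell$ polynomials in $\theta$ of degree at most $C_p^\ell$.

*Matching stages.* These use the halving idea behind the $2^{O(n)}$ bound on shadows of the Birkhoff polytope [Hrubeš & Yehudayoff, 2021]. For $r=1,\dots,\lceil\log n\rceil$, let $n_r=\min\{2^r,n\}$. After stage $r$, the test will know all minimum-cost bijections $I\to J$ for all $I,J\subseteq[n]$ with $|I|=|J|\le n_r$. Singletons need no test.

For a pair $(I,J)$ not yet treated, fix a partition $I=I_1\cup I_2$ into parts of size at most $2^{r-1}$. For each partition $J=J_1\cup J_2$ with $|J_1|=|I_1|$, combine known optimal bijections $I_1\to J_1$ and $I_2\to J_2$. Compare the costs of all pairs of these candidates. A bijection $I\to J$ is optimal exactly when both of its halves are optimal and its partition of $J$ has least cost. So the comparisons determine all optimal bijections.

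The stage makes at most $\binom{n}{\le n_r}^2 4^{n_r}$ comparisons, each with at most $2n_r$ terms. Its width is thus at most $(2eC_pn/n_r)^{2n_r}$. The total cost of these stages is

$$O_p\Big(\sum_r n_r\log(2n/n_r)\Big)=O_p(n).$$

*Mass stage.* Record the signs of the $4^n$ affine functions $\sum_{i\in I}\mu_i-\sum_{j\in J}\nu_j$. Each spanning tree of the complete bipartite graph supports a unique solution of the row and column equations. Every entry of that solution is one of these functions, as is seen by deleting the corresponding edge of the tree. The test therefore knows which trees give plans, and it knows their supports. Some optimal plan has this form, because every vertex of the polytope of plans does.

A plan is optimal exactly when every matching in its support is a minimum-cost bijection between its rows and columns. Indeed, shifting a little mass to a cheaper bijection would improve the plan. Conversely, a non-optimal plan has an improving simple cycle, whose decreasing edges form a non-optimal matching in the support. Hence the recorded signs identify a tree that gives an optimal plan. If they identify none, the masses are invalid and the test outputs $0$.

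*Final stage.* For that tree, find the sign of $\sum\pi_{ij}c_{ij}-b$. This expression has at most $2n-1$ terms with affine coefficients. The last two stages cost $O_p(n)$. $\square$

**Theorem 3.2.** *For every rational $p\ge1$ there is $c_p>0$ such that $d=\mathrm{MED}(m,k;s_{p,n})$ satisfies*

$$n(d+1)\ge c_p\min\{k,\ kL/n\}.$$

*Proof.* Take a $k$-shattered configuration and the $m$ tests of Lemma 3.1. The distance $W_p$ is continuous in positions and masses, and the inequalities in Definition 2.1 are strict. So the indicator vector of every $k$-element set is stable. Apply Proposition 2.5 with $P=n(d+1)$ and $H=O_p(n)$. $\square$

### 3.2 Upper bound of $\mathrm{MED}(m,k;s_{p,n})$

We start with the gadget of Disser and Skutella [2015], with costs adjusted for our purpose.

**Example 3.3** (Counter). The network $Z_0$ is one edge $s_0\to t_0$ of capacity $1$ and cost $1$. To obtain $Z_{j+1}$ from $Z_j$, add nodes $s_{j+1},t_{j+1}$ and four edges of capacity $2^j$:

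- $s_{j+1}\to s_j$ and $t_j\to t_{j+1}$, of cost $0$;
- $s_{j+1}\to t_j$ and $s_j\to t_{j+1}$, of cost $2^{j+1}$.

Let $F$ be the piecewise linear function that interpolates $z^2$ at the integers.

**Lemma 3.4.** *The amounts that can be sent from $s_j$ to $t_j$ in $Z_j$ form the interval $[0,2^j]$, and the least cost of sending $z$ is $F(z)$. Consequently, for $t\in[0,2^j]$,*

$$\min_{0\le z\le2^j}\big(F(z)-2tz\big)=\operatorname{dist}(t,\mathbb Z)^2-t^2. \tag{1}$$

*Proof.* The case $j=0$ is clear. Put $R=2^j$. In $Z_{j+1}$ the source has only outgoing edges, of total capacity $2R$, so $0\le z\le2R$.

Let $z'$ be the amount passing through $Z_j$. By conservation, the two new costly edges carry $z-z'$ in total, and the two new free edges carry $z+z'$. Thus $z'\le\min\{z,2R-z\}$, and the cost is at least $F(z')+2R(z-z')$. The slopes of $F$ on $[0,R]$ are below $2R$, so this bound is smallest at $z'=\min\{z,2R-z\}$.

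That value is attained by sending $\min\{z,R\}$ along each free edge and $\max\{z-R,0\}$ along each costly edge. For $z\le R$, the cost is $F(z)$. For $z\ge R$, it is $F(2R-z)+4R(z-R)$. This also equals $F(z)$, since both functions are linear between consecutive integers and agree at integers.

Finally, the minimum in (1) is attained at an integer, where $F(z)-2tz=(z-t)^2-t^2$. $\square$

The next lemma shows that distance to the nearest integer can decode a small set from one number. It uses the pairwise independent hashing of Carter and Wegman [1979].

**Lemma 3.5.** *Let $\lambda\ge1$ and $M\ge2\lambda$ be integers. There are an integer $Q\le2(5M/\lambda)^{2\lambda}$, a radius $\rho>0$, and numbers $\omega_i,\beta_i\in[0,1)$ for $i\in[M]$, with the following property. Every $T\subseteq[M]$ with $|T|\le\lambda$ has a code $u\in\{0,\dots,Q-1\}$ such that*

$$T=\{i\in[M]:\operatorname{dist}(\omega_iu+\beta_i,\mathbb Z)<\rho\}.$$

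*Proof.* By Bertrand's postulate, choose a prime $Q$ with $(5M/\lambda)^{2\lambda}<Q\le2(5M/\lambda)^{2\lambda}$. The interval $[Q\lambda/(2M),Q\lambda/M]$ has length more than $2$, so it contains an odd integer $2a+1$. Put $\delta=(2a+1)/Q$ and $\rho=\delta/2$.

Choose all $\omega_i,\beta_i$ independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$. Each event $\operatorname{dist}(\omega_iu+\beta_i,\mathbb Z)<\rho$ has probability $\delta\le1/2$. Using $1-\delta\ge4^{-\delta}$, a given $u$ is a code of $T$ with probability

$$\delta^{|T|}(1-\delta)^{M-|T|}\ge\Big(\frac{\lambda}{2M}\Big)^\lambda4^{-\lambda}=\Big(\frac{\lambda}{8M}\Big)^\lambda .$$

Since $Q$ is prime, the events that $u$ is a code of $T$ are pairwise independent as $u$ varies. By Chebyshev's inequality, $T$ has no code with probability at most $(8M/\lambda)^\lambda/Q$. There are at most $(eM/\lambda)^\lambda$ sets $T$, and $8e<25$. A union bound completes the proof. $\square$

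A single hash function cannot divide every answer set into small parts, because the answers may concentrate in one bucket. We therefore let the query choose among several, and tolerate a small overflow. For $h:[m]\to[B]$, define

$$\operatorname{ov}_h(S)=\sum_{j\in[B]}\max\{0,\ |S\cap h^{-1}(j)|-\lambda\}.$$

**Lemma 3.6.** *Let $B\le k$ and $N$ be positive integers with $NB>2kL$, and let $\lambda=\lceil4k/B\rceil$. There are maps $h_1,\dots,h_N:[m]\to[B]$, with all buckets of size at most $\lceil m/B\rceil$, such that every $S\in\mathcal C_k$ has $\operatorname{ov}_{h_\tau}(S)<2B$ for some $\tau$.*

*Proof.* Let $h$ be a uniformly random permutation of $[m]$ followed by a fixed map whose buckets have size at most $\lceil m/B\rceil\le2m/B$. Fix $S$. For $U\subseteq[B]$, put $X_U=|S\cap h^{-1}(U)|$. A fixed set $T$ lies in $h^{-1}(U)$ with probability at most $(2|U|/B)^{|T|}$. Hence

$$\mathbb E\,e^{X_U}=\sum_{T\subseteq S}(e-1)^{|T|}\Pr[T\subseteq h^{-1}(U)]\le\Big(1+\frac{2(e-1)|U|}{B}\Big)^k\le e^{\lambda|U|}.$$

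Since $\operatorname{ov}_h(S)=\max_U(X_U-\lambda|U|)$, Markov's inequality gives

$$\Pr[\operatorname{ov}_h(S)\ge2B]\le2^Be^{-2B}\le e^{-B}.$$

So $N$ independent maps all fail for $S$ with probability at most $e^{-NB}$. The claim follows from $|\mathcal C_k|\le(em/k)^k\le e^{2kL}$. $\square$

**Theorem 3.7.** *For every real $p\ge1$, every integer $N\ge1$ and every $n\ge27N$,*

$$\mathrm{MED}(m,k;s_{p,n})\le4\Delta+7,\qquad\text{where }\ \Delta=\left\lceil\min\left\{\frac kN,\ \frac{35kL}{N^2}\right\}\right\rceil .$$

*Proof.* We apply Proposition 2.8 with tables in $\mathbb{R}^{4\Delta}$. Unspecified table entries, supplies and costs are zero. Put $B=\lceil35kL/N\rceil$, and first suppose that $B\le k$. Then $B\le N\Delta$.

*Step 1: Parameters.* Put $\lambda=\lceil4k/B\rceil\le5k/B$ and $M=\max\{\lceil m/B\rceil,2\lambda\}$, so that $M/\lambda\le m/k$. Apply Lemmas 3.5 and 3.6. Then

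$$\log Q\le1+\frac{10k}{B}(L+\log5)\le\frac{35kL}{B}\le N .$$

For each $\tau\in[N]$, label the elements within each bucket of $h_\tau$ by distinct members of $[M]$. If $x$ has label $i$, put $t_{x,\tau}(u)=\omega_iu+\beta_i$. For every code $u$, we have $0\le t_{x,\tau}(u)\le Q\le2^N$.

*Step 2: Encoding an answer set.* Given $S$, choose $\tau^*$ with $\operatorname{ov}_{h_{\tau^*}}(S)<2B$. Partition $S$ into $S'$ and $S''$ so that $S'$ has at most $\lambda$ members in each bucket of $h_{\tau^*}$, and $|S''|<2B$. Let $u_j$ be a code of the set of labels of $S'\cap h_{\tau^*}^{-1}(j)$. Write $t_x^*=t_{x,\tau^*}(u_{h_{\tau^*}(x)})$. Then, for every $x\in[m]$,

$$\operatorname{dist}(t_x^*,\mathbb Z)<\rho\iff x\in S'. \tag{2}$$

*Step 3: A switch.* A switch has an entry, an exit, $N$ gate nodes and $N$ memory nodes. Assign the $B$ bucket indices to the memory nodes, at most $\Delta$ to each, independently of $S$.

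The table stores $u_j$ and $u_j^2$ at the memory node of $j$, using $2\Delta$ coordinates in all. One further coordinate holds a toll at each gate. The toll is $0$ at gate $\tau^*$ and large at the other gates.

In the network of $x$, the switch has the following edges, all of capacity $2^N$:

- from the entry to each gate, with cost equal to the toll;
- from gate $\tau$ to the memory node of $h_\tau(x)$, with cost $g_{x,\tau}(u_{h_\tau(x)})$;
- from each memory node to the exit, with cost $0$.

Here $g_{x,\tau}$ may be any polynomial of degree at most $2$ that does not depend on $S$. These costs have the form required by Definition 2.7, because gates and memory nodes use different coordinates.

There is exactly one entry-to-exit path through each gate. When the tolls are large, the path through gate $\tau^*$ is the cheapest for every $x$. So the least cost of sending $z\in[0,2^N]$ through the switch is $z\,g_{x,\tau^*}(u_{h_{\tau^*}(x)})$.

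*Step 4: The network of $x$.* The network $G_x$ has three disjoint parts. Its node set is the same for every $x$.

1. The counter $Z_N$, together with a switch whose entry is $t_N$ and whose exit is $s_N$. We take $g_{x,\tau}=-2t_{x,\tau}$. A flow circulates some amount $z\in[0,2^N]$, so by (1) the least cost is $\operatorname{dist}(t_x^*,\mathbb Z)^2-(t_x^*)^2$.

2. A second switch, with supply $1$ at its entry and $-1$ at its exit. We take $g_{x,\tau}=t_{x,\tau}^2$. The least cost is $(t_x^*)^2$.

3. A path $o_0\to q_1\to o_1\to\dots\to q_N\to o_N$ and a free edge $o_0\to o_N$, all of capacity $1$, with supply $1$ at $o_0$ and $-1$ at $o_N$. The table distributes the at most $4B\le4N\Delta$ coefficients of $\psi_{S''}$ among the nodes $q_i$, in fixed positions. The edge $q_i\to o_i$ costs the sum of the corresponding terms of $\psi_{S''}(x)$. The least cost is $\min\{0,\psi_{S''}(x)\}$.

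Adding the three parts gives

$$\Phi(G_x,w^S)=\operatorname{dist}(t_x^*,\mathbb Z)^2+\min\{0,\psi_{S''}(x)\}.$$

By (2) and Example 2.2, this value is less than $\rho^2$ on $S'$, negative on $S''$, and at least $\rho^2$ outside $S$. The network has $8N+5$ nodes and $12N+2$ edges, and $20N+7\le n$. Proposition 2.8 gives the bound.

If instead $B>k$, then $N\Delta\ge k$. Use only part 3, with $S''=S$. The $2k+1$ coefficients fit in the table, and $\Phi$ is $-1$ on $S$ and $0$ elsewhere. $\square$

**Theorem 3.8.** *For every rational $p\ge1$, all $n\ge1$ and all $1\le k\le m/2$,*

$$\mathrm{MED}(m,k;s_{p,n})=\Theta\left(1+\min\left\{\frac kn,\ \frac{kL}{n^2}\right\}\right),$$

*with constants depending only on $p$. The upper bound holds for every real $p\ge1$, with an absolute constant.*

*Proof.* The lower bound follows from Theorem 3.2 and $d\ge1$. For $n\ge27$, apply Theorem 3.7 with $N=\lfloor n/27\rfloor$. For $n<27$, apply Lemma 2.6 to single atoms, placed at $(1,x,\dots,x^{2k})$ for the element $x$ and at the coefficient vector of $\psi_S$ for the query. This gives dimension $2k+3$. $\square$

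### 3.3 Tight bounds of $\mathrm{MED}(m,k;s_{\max,n})$

**Theorem 3.9.** *If $m\ge2kn$, then $\mathrm{MED}(m,k;s_{\max,n})=\Theta(1+k/n)$.*

*Proof.* A query and a threshold have $P=nd+1$ parameters. The signs of the at most $n^3$ linear forms $\langle\boldsymbol x_i-\boldsymbol x_{i'},\boldsymbol y_j\rangle$ identify all the maxima. One more linear form compares the score with the threshold. This test has cost $H\le3\log(2n)\le3L$. The score is continuous, so Proposition 2.5 gives $nd+1\ge k/72$.

For the upper bound, cut $(1,x,\dots,x^{2k})$ and the coefficient vector of $-\psi_S$ into $n$ blocks of length $\lceil(2k+1)/n\rceil$, padding with zeros. Three more coordinates add $-A(i-j)^2$ to the inner product of element block $i$ and query block $j$. For large $A$, each maximum is attained at $i=j$, and the score is $-\psi_S(x)$. $\square$

## 4 Parameter Counts and Implications

A cloud of $n$ weighted points in $\mathbb{R}^d$ is stored as $n(d+1)$ real numbers.

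**Corollary 4.1.** *For fixed rational $p\ge1$ and $1\le k\le m/2$,*

$$\min_{n\ge1}\ n\big(\mathrm{MED}(m,k;s_{p,n})+1\big)=\Theta\big(\min\{k,\sqrt{kL}\}\big).$$

*Proof.* By Theorem 3.2, $n(d+1)\ge\max\{n,\ c_p\min\{k,kL/n\}\}$, which gives the lower bound. A single atom uses $O(k)$ parameters. Theorem 3.7 with $N=\lceil\sqrt{35kL}\rceil$ uses $27N$ atoms in $\mathbb{R}^{11}$. $\square$

**When do more atoms help?** For $n\le L$, the MED is $\Theta(1+k/n)$, so a cloud is no better than a vector cut into pieces. For $n\ge L$, the MED falls quadratically in $n$ until it becomes constant. When $L\ge k$, no choice of $n$ saves more than a constant factor in parameters, and the $\Theta(k)$ law of Wang et al. returns.

**The saving comes from the score.** Take $m=k^3$ and $n=\Theta(\sqrt{k\log k})$, with a sufficiently large constant. Transport then succeeds in dimension $11$. MaxSim with the same number of vectors needs dimension $\Omega(\sqrt{k/\log k})$.

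**The saving is in parameters, not in bits.** Distinct $k$-element sets need distinct queries. Any finite encoding of the queries therefore uses at least $\log\binom mk\ge kL$ bits. A system with $O(\sqrt{kL})$ parameters per query needs $\Omega(\sqrt{kL})$ bits per parameter. Like the cyclic polytope, our construction shows what the geometry permits. It makes no claim about learning or about floating-point implementations.

## 5 Conclusion and Future Work

For fixed rational $p\ge1$ and $k\le m/2$, we determined the minimal dimension of exact Wasserstein retrieval with weighted point clouds, up to constant factors. The number of parameters can be polynomially smaller than for vectors, and it depends on the size of the universe.

Three questions remain open. First, our queries have equal masses, but our elements do not. When all masses must be equal, as in Frogner et al. [2019], the lower bound still holds, but we have no matching construction. Second, our lower bound does not cover irrational $p$. Third, the centroid setting of Wang et al. has an analogue in which each query is the Wasserstein barycenter of its answers, and we do not know its minimal dimension.

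# Supplementary Material

## A Additional Proofs

### A.1 Proof of Lemma 2.4

We use two classical facts about real polynomials of degree at most $K$ in $P\ge2$ variables.

- Any $\ell\ge P$ such polynomials have at most $(50K\ell/P)^P$ sign patterns in $\{-,0,+\}^\ell$ [Matoušek, 2002, Theorem 6.2.1].
- The common zero set of any finite family of them has at most $K(2K-1)^{P-1}\le(2K)^P$ connected components [Milnor, 1964].

The reduction to at most $P$ tight constraints below is a standard perturbation argument [Basu et al., 2006].

*Proof.* Let $\mathcal P$ be the finite set of nonconstant polynomials that occur in the tests. For each stable output vector, choose a point $\theta$ attaining it at which no member of $\mathcal P$ vanishes.

Choose numbers $\varepsilon_f>0$, for $f\in\mathcal P$, such that $\varepsilon_f<|f(\theta)|$ at every chosen point. We also require that no $P+1$ equations $f=\pm\varepsilon_f$ with distinct $f$ have a common solution. Almost every choice meets this requirement, because a polynomial image of $\mathbb{R}^P$ has measure zero in $\mathbb{R}^{P+1}$.

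Fix a chosen $\theta$. Let $E$ be the set of points $\theta'$ such that

$$\operatorname{sign}(f(\theta))\,f(\theta')\ge\varepsilon_f$$

for every $f\in\mathcal P$ that some test evaluates on input $\theta$. This closed set contains $\theta$. By induction on the stages, every test records the same signs throughout $E$.

Take a point of $E$ whose set $\mathcal T$ of tight constraints is maximal under inclusion. Then $|\mathcal T|\le P$. Let $Y\subseteq\mathbb{R}^P$ be the set on which all constraints in $\mathcal T$ hold with equality. By maximality, all other constraints are strict on $Y\cap E$. So $Y\cap E$ is nonempty, open and closed in $Y$, and it contains a connected component of $Y$. That component determines the output vector.

It remains to count the pairs consisting of $Y$ and a component. Put $K=\sum_rK_r\le2^H$. Each pair is specified by four choices.

1. A set of at most $P$ tests that together evaluate all the polynomials in $\mathcal T$. There are $\binom m{\le P}$ choices.
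2. The signs that these tests record on $\theta$. Given the earlier signs, stage $r$ involves at most $PK_r$ known polynomials. So there are at most $\prod_r(50K_r^2)^P\le2^{6PH}$ choices.
3. The set $\mathcal T$, among the at most $2PK$ equations $f=\pm\varepsilon_f$ arising from these runs. There are at most $(2eK)^P$ choices.
4. The component of $Y$. There are at most $(2K)^P$ choices.

Since $H\ge1$, we have $4eK^2\le2^{6H}$. The product of the four counts is at most $\binom m{\le P}2^{12PH}$. $\square$

### A.2 Proof of the fact used in Lemma 3.1

*Proof.* Write $p/2=a/s$ with positive integers $a,s$. The expression has the form

$$A_0+\sum_{i=1}^{\ell}A_i\alpha_i^a,\qquad\alpha_i=q_i(\theta)^{1/s},$$

where each $q_i$ is a squared distance, and so a nonnegative polynomial of degree $2$. Regard this as a polynomial in $\theta$ and the $\alpha_i$, giving each $\alpha_i$ degree $2$. Its degree is at most $2a+1$.

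Replacing $\alpha_i^s$ by $q_i$ does not increase degree. Hence any polynomial in $\theta,\alpha_1,\dots,\alpha_i$ can be written as $\sum_{j<s}B_j\alpha_i^j$, where the $B_j$ are polynomials in $\theta,\alpha_1,\dots,\alpha_{i-1}$ of no larger degree.

By the Tarski–Seidenberg theorem [Basu et al., 2006], the set of $(B_0,\dots,B_{s-1},q)$ with $q\ge0$ on which $\sum_{j<s}B_jq^{j/s}$ has a given sign is semialgebraic. This sign is therefore determined by the signs of a finite family of polynomials in $s+1$ variables, which depends only on $s$.

Substituting the $B_j$ and $q_i$ into that family eliminates $\alpha_i$. It multiplies the number of polynomials and the degree bound by constants depending only on $p$. Eliminating $\alpha_\ell,\dots,\alpha_1$ in turn leaves at most $C_p^\ell$ polynomials in $\theta$, each of degree at most $C_p^\ell$. $\square$
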